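\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\veps}{\varepsilon}

\begin{document}
\title[Optimal tail bounds for the number of descents]
{Non-asymptotic sharp large deviations with optimal prefactor for the number of descents in a random permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We turn the sharp large deviation principle for the number of descents $D_n$ of a uniform random permutation into explicit inequalities. The asymptotic equivalent of $\dP(D_n\geq nx)$ found by Bercu, Bonnefont and Richou is shown to be an upper bound for every $n\geq1$ and every $1/2<x<1$. The best prefactor in their concentration inequality is therefore $1$. We give an explicit lower bound whenever the probability is not zero, and we determine the exact order of the relative error jointly in $n$ and $x$. For integer $nx$, we also obtain an expansion of any order whose remainder is controlled in $n$, $x$ and the order simultaneously.
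\end{abstract}

\maketitle

\section{Introduction}

Draw a permutation $\pi_n$ of $\{1,\ldots,n\}$ from the uniform distribution, and let $D_n$ be its number of descents, that is, of indices $k$ with $\pi_n(k)>\pi_n(k+1)$. By the work of Bryc, Minda and Sethuraman \cite{BMS}, the large deviations of $D_n/n$ are governed by
\[
I(x)=\sup_{t\in\dR}\{xt-L(t)\},\qquad L(t)=\log\Big(\frac{e^t-1}{t}\Big).
\]
For $x\in]1/2,1[$, define $t_x>0$ by $L'(t_x)=x$ and put $\sigma_x^2=L''(t_x)$. With the notation $\{y\}=\lceil y\rceil-y$, set
\[
A_n(x)=\frac{\exp(-nI(x)-\{nx\}t_x)}{\sigma_xt_x\sqrt{2\pi n}}.
\]
Bercu, Bonnefont and Richou \cite{BBR} established a sharp large deviation principle (SLDP) of Bahadur--Rao type \cite{BR}: for each fixed $x\in]1/2,1[$,
\begin{equation}\label{SLDP}
\dP(D_n\geq nx)=A_n(x)\big[1+o(1)\big].
\end{equation}
They also proved the concentration inequality
\begin{equation}\label{OLD}
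\dP(D_n\geq nx)\leq P(x)A_n(x).
\end{equation}
Their prefactor $P(x)$ exceeds $8$ and tends to infinity at both ends of $]1/2,1[$. A second prefactor, given in their Remark 6.1, exceeds $\sqrt2$ and is unbounded near $1/2$. They point out that these constants are not sharp.

Together with Fredes, the same authors later extended \eqref{SLDP} to an expansion of any order, for fixed $x$ and large $n$ \cite{BBFR}, and to the pair formed by descents and inverse descents \cite{FBBR}. Results on independent summands are also relevant, because $D_n$ is distributed as the integer part of a sum of uniform variables \cite{Tanny}. The validity of saddlepoint approximations in the extreme tail was studied by Daniels \cite{Daniels} and Jensen \cite{Jensen}. Fan, Grama and Liu \cite{FGL} gave explicit tail estimates for general bounded summands. For uniform summands, He, Tkocz and Wyczesany \cite{HTW} found the best comparison with a Gaussian tail, which does not capture the rate $I$. Tight inequalities valid for every $n$ are known for the binomial distribution \cite{ZLH,ZS}.

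Our aim is to replace both \eqref{SLDP} and \eqref{OLD} by the inequalities
\[
\exp\big(-3\Delta_n(x)\big)A_n(x)\leq \dP(D_n\geq nx)<A_n(x),
\]
where
\[
\Delta_n(x)=\frac{1}{n(2x-1)^2}+\frac{\{nx\}^2}{n(1-x)^2}.
\]
They hold for all $n$ and $x$ such that $1/2<x\leq1-1/n$; for larger $x$ the probability vanishes. Thus one can take $P(x)=1$, and by \eqref{SLDP} no smaller value works at any $x$. We further show that the relative error in \eqref{SLDP} has exactly the order $\min(1,\Delta_n(x))$.

The proofs of the concentration inequalities in \cite{BBR} bound a Fourier integral by the integral of the modulus. We work instead with the hazard rate of the Irwin--Hall distribution. It obeys a monotone recursion in $n$, which propagates an upper bound that is exact at order $1/n$. Induction on $n$ is also used in \cite{HTW}, following Bobkov, G\"otze and Houdr\'e \cite{BGH}, but there it is applied to the tail itself.

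Section \ref{S-H} presents the recursion and states the bounds on the hazard rate. Section \ref{S-MR} contains the main results. Three lemmas are established in Section \ref{S-LEM}, and the remaining proofs occupy Sections \ref{S-PH} to \ref{S-EXP}.

\section{Our hazard rate approach}\label{S-H}

Let $S_n$ be the sum of $n$ independent uniform variables on $[0,1]$. Tanny \cite{Tanny} proved that $D_n$ and $\lfloor S_n\rfloor$ have the same distribution, so that
\begin{equation}\label{TANNY}
\dP(D_n\geq nx)=\dP(S_n\geq\lceil nx\rceil).
\end{equation}
We use the symmetric variables $\ell=2x-1\in]0,1[$ and $u=t_x/2>0$. They are linked by the Langevin function $\Lambda(u)=\coth u-1/u$. Indeed, $L(2u)=u+\log(\sinh u/u)$ gives
\begin{equation}\label{DICT}
\ell=\Lambda(u),\qquad I(x)=u\ell-\log\frac{\sinh u}{u},\qquad \frac{dI}{d\ell}=u.
\end{equation}
We also set
\[
B=\sigma_x^2t_x^2=u^2\Lambda'(u)=1-\frac{u^2}{\sinh^2u},\qquad \beta=\frac12\,\frac{d\log B}{d\ell}.
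\]
These quantities are regarded as functions of $\ell$, and the argument is omitted when it is $\ell$.

Let $Q_n(r)=\dP(2S_n-n\geq r)$, let $f_n=-Q_n'$ be the corresponding density, and define the hazard rate
\[
h_n(\ell)=\frac{f_n(n\ell)}{Q_n(n\ell)},\qquad 0<\ell<1.
\]
Throughout the paper, $m=n-1$ and $V$ is uniform on $[-1,1]$. For $n\geq2$ and $r=n\ell$,
\begin{align}
2f_n(r)&=Q_m(r-1)-Q_m(r+1),\label{REC1}\\
2Q_n(r)&=(1-\ell)Q_m(r-1)+(1+\ell)Q_m(r+1).\label{REC2}
\end{align}
The first identity is the derivative of $Q_n(r)=\dE[Q_m(r+V)]$. The second is a form of the classical B-spline recurrence \cite{deBoor}. To check it, put $s=(n-r)/2$ and use
\begin{gather*}
Q_n(r)=\frac1{n!}\sum_{j=0}^n(-1)^j\binom nj(s-j)_+^n,\\
s\binom mj-(n-s)\binom m{j-1}=(s-j)\binom nj.
\end{gather*}
Now define
\[
\theta_n(\ell)=\frac12\log\frac{Q_m(n\ell-1)}{Q_m(n\ell+1)}\in\,]0,\infty],
\]
with the conventions $\theta_1=\infty$ and $\coth\infty=1$. Log-concavity is preserved by convolution \cite{Prekopa}, so $Q_m$ is log-concave and $\theta_n$ is nondecreasing. Dividing \eqref{REC2} by \eqref{REC1}, we obtain
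\begin{equation}\label{KEY1}
\coth\theta_n(\ell)=\ell+\frac1{h_n(\ell)},
\end{equation}
which also holds for $n=1$. Moreover,
\begin{equation}\label{KEY2}
\theta_n(\ell)=\dE[h_m(X)],\qquad X=\frac{n\ell+V}{m}=\ell+\frac{\ell+V}{m},
\end{equation}
provided that $n\geq 2$ and $X$ takes its values in $]0,1[$. By \eqref{KEY1} and \eqref{KEY2}, $h_n$ is an increasing functional of $h_{n-1}$. This leads to the following estimate, proved in Section \ref{S-PH}.

\begin{prop}\label{P-H}
For all $n\geq1$ and $\ell\in]0,1[$,
\[
\max\Big(u,\;u+\frac\beta n-\frac4{n^2\ell^3}\Big)\leq h_n(\ell)\leq u+\frac\beta n.
\]
\end{prop}

When $\ell$ is of order $n^{-1/2}$ and $n\to\infty$, the bounds $u\leq h_n\leq u+\beta/n$ become Gordon's inequalities \cite{Gordon}, which place the Gaussian hazard rate at $z>0$ between $z$ and $z+1/z$.

\section{Main results}\label{S-MR}

\subsection{Sharp large deviations for every $n$}
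Denote the Stirling ratio by
\[
\gamma_n=\frac{\sqrt{2\pi n}\,n^ne^{-n}}{n!}.
\]
By Robbins \cite{Robbins}, $e^{-1/(12n)}<\gamma_n<e^{-1/(12n+1)}$.

\begin{thm}\label{T-MAIN}
For all $n\geq1$ and $x\in]1/2,1[$,
\begin{equation}\label{UP}
\dP(D_n\geq nx)\leq\gamma_nA_n(x)<A_n(x).
\end{equation}
If in addition $x\leq1-1/n$, then
\begin{equation}\label{LOW}
\dP(D_n\geq nx)\geq\exp\big(-3\Delta_n(x)\big)A_n(x).
\end{equation}
\end{thm}

This theorem comes from a monotonicity property. Let
\[
R_n(x)=\sigma_xt_x\sqrt{2\pi n}\,e^{nI(x)}\,\dP(S_n\geq nx).
\]
When $nx$ is an integer, \eqref{TANNY} gives $\dP(D_n\geq nx)=R_n(x)A_n(x)$.

\begin{thm}\label{T-MON}
For every $n\geq1$, the function $R_n$ is nondecreasing on $]1/2,1[$ and tends to $\gamma_n$ as $x\to1$. On this interval,
\[
\gamma_n\exp\Big(-\frac{8x(1-x)}{n(2x-1)^2}\Big)\leq R_n(x)\leq\gamma_n.
\]
\end{thm}

\subsection{Uniform expansion and exact order of the error}
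In the expansion of \cite{BBFR}, the remainder depends in an unspecified way on $x$ and on the order. The next theorem controls both. Its parameter $n\sigma_x^2t_x^2$ lies between $n(2x-1)^2$ and $3n(2x-1)^2$ by Lemma \ref{L1}.

\begin{thm}\label{T-EXP}
There exist an absolute constant $C$ and real functions $c_0=1,c_1,c_2,\ldots$ on $]1/2,1[$ such that, for all $n,N\geq1$ and all $x\in]1/2,1[$,
\[
\Big|R_n(x)-\sum_{j=0}^{N-1}\frac{c_j(x)}{(n\sigma_x^2t_x^2)^j}\Big|\leq\frac{C^NN!}{(n\sigma_x^2t_x^2)^N}.
\]
\end{thm}

In particular, if $N=\lfloor n\sigma_x^2t_x^2/(eC)\rfloor\geq1$, the remainder is at most $e^{-N}$. Our last theorem shows that $\Delta_n(x)$ is the right quantity in \eqref{LOW}.

\begin{thm}\label{T-ORD}
There is an absolute constant $c>0$ such that, for all $n\geq1$ and $x\in]1/2,1[$,
\[
c\min\big(1,\Delta_n(x)\big)\leq1-\frac{\dP(D_n\geq nx)}{A_n(x)}\leq3\min\big(1,\Delta_n(x)\big).
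\]
Hence \eqref{SLDP} holds along a sequence $(x_n)$ in $]1/2,1[$ if and only if $\Delta_n(x_n)\to0$.
\end{thm}

\subsection{Further considerations on the constants}

\begin{rem}
Among constants depending only on $n$, the factor $\gamma_n$ in \eqref{UP} is optimal up to an exponentially small term. Take $n\geq3$ and $x=1-1/n$. Then $\dP(D_n\geq nx)=1/n!$ and $I(x)\geq nx-L(n)\geq\log n-1$. Since $t_x=n+o(1)$,
\[
\frac{\dP(D_n\geq nx)}{A_n(x)}\geq\gamma_n\sigma_xt_x=\gamma_n\big(1-O(n^2e^{-n})\big).
\]
We make no claim of optimality for the numerical constants in the lower bounds.
\end{rem}

\begin{rem}
For $n=10$ and $x=0.7$, the probability is $48854/10!\approx0.0135$. The bound \eqref{UP} is about $0.0152$, while the two inequalities of \cite{BBR} give about $0.24$ and $0.025$. As in \cite{BBR}, all the results pass to the left tail through the symmetry between $D_n$ and $n-1-D_n$.
\end{rem}

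\section{Three lemmas on the Langevin function}\label{S-LEM}

We introduce the positive quantities
\begin{gather*}
p=u\ell,\qquad a=1-B,\qquad \rho=\frac pB,\qquad q=\frac1\rho,\\
G=a\rho=\rho-p,\qquad\omega=a\rho^2.
\end{gather*}
From $1+p=u\coth u$ and $a=u^2/\sinh^2u$, we get
\begin{equation}\label{ALG}
u^2=p^2+2p+B=p(p+2+q),\qquad 0<u-p<1,
\end{equation}
and, for $\delta>0$,
\begin{equation}\label{ADD}
\coth u-\coth(u+\delta)=\frac{a}{u^2(\coth u+\coth\delta)}.
\end{equation}
Let $\partial=u\,d/du$, so that $d/d\ell=(u/B)\partial$. Direct differentiation gives $\partial p=p+B$ and $\partial a=-2pa$. It follows that
\begin{equation}\label{DER}
\begin{gathered}
\partial\log B=2G,\qquad\partial\log\rho=1+q-2G,\\
\partial\log G=1+q-2\rho.
\end{gathered}
\end{equation}
Consequently,
\begin{equation}\label{BETA}
\beta=\frac{uG}B=\frac\omega\ell,\qquad\partial\log\beta=-\Gamma,\qquad\text{where }\ \Gamma=2\rho+2G-2-q.
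\end{equation}

\begin{lem}\label{L1}
For all $u>0$,
\begin{gather}
1+\frac{2p}5\leq\rho\leq1+p,\qquad1-q\leq\frac p2,\qquad a\rho^4\leq\frac83,\label{INEQ1}\\
\ell^2\leq B\leq3\ell^2,\qquad\frac1{(1-\ell)^2}\leq\frac{du}{d\ell}\leq\frac3{(1-\ell)^2}.\label{INEQ2}
\end{gather}
\end{lem}

\begin{proof}
The function $\ell/u=\sum_{k\geq1}2/(u^2+\pi^2k^2)$ is decreasing and $\partial\log(\ell/u)=q-1$. Hence $\rho\geq1$. Then $\partial(\log a+p)=B-p\leq0$, and so $a\leq e^{-p}$. Thus $B\geq1-e^{-p}$, which is at least $p/(1+p)$ and at least $p-p^2/2$. This gives $\rho\leq1+p$ and $1-q\leq p/2$.

Let $\kappa=(\rho-1)/p=1/B-1/p\geq0$. We compute
\[
\partial\kappa=\frac{1+q-2\rho G}p=2\rho-\kappa(2\rho+2+q)\geq\rho(2-5\kappa).
\]
If $\kappa<2/5$ at some point $u_0$, then $\kappa$ is increasing on $]0,u_0]$ and $\partial\kappa$ is bounded below there by a positive constant. This forces $\kappa\to-\infty$ as $u\to0$, which is impossible. Therefore $\rho\geq1+2p/5$.

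The function $a\rho^4=G\rho^3$ tends to $1$ as $u\to0$ and to $0$ as $u\to\infty$. At a critical point, \eqref{DER} gives $3G=2+2q-\rho$, whence
\[
8-3G\rho^3=\rho^4-2\rho^3-2\rho^2+8=(\rho-2)^2(\rho^2+2\rho+2)\geq0.
\]
This proves \eqref{INEQ1}, which in turn shows that $B/\ell^2=(p+2+q)/\rho$ lies in $[1,3]$.

Since $du/d\ell=u^2/B$, the last assertion reads $B\leq(u-p)^2\leq3B$. By \eqref{ALG}, $(u-p)^2-B=2p(1+p-u)>0$, and
\[
\frac{(u-p)^2}B=\frac{(2\rho+1)(u-p)}{u+p}\leq\frac{(3+2p)(u-p)}{u+p}\leq3.\qedhere
\]
\end{proof}

\begin{lem}\label{L2}
The functions $u$, $1/u$ and $1/\beta$ are convex in $\ell\in]0,1[$. Moreover, $\Gamma>0$, $\omega\leq1$ and, with $K=\sqrt{8/3}$,
\begin{equation}\label{LIP}
0\leq-\frac{d\omega}{du}\leq K\ell.
\end{equation}
\end{lem}

\begin{proof}
The derivatives of $u$ and $1/u$ with respect to $\ell$ are $u^2/B$ and $-1/B$. Both are nondecreasing by \eqref{DER}, because $0<G\leq1$. The derivative of $1/\beta$ is
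\[
\frac\Gamma G=2+\frac{2-2q-q^2}a.
\]
Using $\partial q=2a-q-q^2$ and $a=1-pq$, we find
\[
\frac a2\,\partial\Big(\frac\Gamma G\Big)=p(2+q^2)-(1-q)(1+q)(2+q).
\]
This is nonnegative, since $1-q\leq p/2$ and $(1+q)(2+q)\leq2(2+q^2)$ for $q\leq1$. So $1/\beta$ is convex.

As $\ell\to0$, we have $\omega\to1$ and $1/\beta=\ell/\omega\to0$. A positive convex function vanishing at $0$ has a positive derivative and a nondecreasing ratio to $\ell$. Hence $\Gamma>0$, $\omega$ is nonincreasing, and $\omega\leq1$, that is, $G\leq q$. Finally, \eqref{DER} and \eqref{INEQ1} give
\[
-\partial\omega=2\omega(\rho-1+G-q)\leq2\omega\rho(1-q)\leq p\,\omega\rho=p\sqrt{\omega\cdot a\rho^4}\leq Kp.\qedhere
\]
\end{proof}

\begin{lem}\label{L3}
Let $J=\rho p+p-B$, $W=p+uV$ and $Z=J+\rho uV$. For every integer $k\geq1$,
\[
\dE[W^{k+1}]\leq\rho\,\dE[Z^k].
\]
\end{lem}

\begin{proof}
Put $y=\rho-1$, so that $p\leq5y/2$. For $k=1$, \eqref{ALG} gives
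\[
\frac{\dE[W^2]}p=\frac{4p+2+q}3\leq1+3y+\frac{y^2}{3\rho}\leq1+3y+y^2=\frac{\rho J}p.
\]
Now let $k\geq2$. The moments of $V$ are nonnegative and $J\geq\rho p$, so $\dE[Z^k]\geq\rho^k\dE[W^k]>0$. It suffices to bound by $\rho^{k+1}$ the ratio
\[
\frac{\dE[W^{k+1}]}{\dE[W^k]}=\frac{k+1}{k+2}\Big(p+u\,\frac{1+z^{k+1}}{1-z^{k+1}}\Big),\qquad z=\frac{p-u}{p+u}=-\frac{1-\ell}{1+\ell}.
\]
As $-e^{-2\ell}\leq z<0$ and $k\geq2$, we have $z^{k+1}\leq z^4\leq e^{-8\ell}$. The inner fraction is therefore at most $\coth(4\ell)$. We know that $\coth^2s\leq1+s^{-2}$, and that $u/\ell=u^2/p\leq p+3$ by \eqref{ALG}. Hence
\[
u^2\coth^2(4\ell)\leq p(p+3)+\frac{(p+3)^2}{16}\leq\Big(1+\frac{7p}5\Big)^2,
\]
where the last inequality amounts to $359p^2-230p+175\geq0$. Thus
\[
\frac{\dE[W^{k+1}]}{\dE[W^k]}\leq\frac{k+1}{k+2}\Big(1+\frac{12p}5\Big)\leq\frac{k+1}{k+2}(1+6y).
\]
The right-hand side is at most $1+3y+3y^2$ if $k=2$, at most $1+4y+6y^2$ if $k=3$, and at most $1+(k+1)y$ if $k\geq4$. In each case it is at most $(1+y)^{k+1}$.
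\end{proof}

\section{Proof of the hazard rate bounds}\label{S-PH}

\subsection{The upper bound}
Suppose that $n$ is the smallest index for which $h_n\leq u+\beta/n$ fails at some point $\ell_0$. Put
\[
\alpha=\frac G{nB},\qquad\Phi(\ell)=\ell+\frac1{u+\beta/n}=\coth u-\frac\alpha{u(1+\alpha)}.
\]
By \eqref{KEY1}, $\Phi(\ell_0)>\coth\theta_n(\ell_0)\geq1$. Since $\Phi$ tends to $1$ at $1$, it attains its maximum over $[\ell_0,1[$ at some point $\ell$, which we now fix. As $\theta_n$ is nondecreasing,
\begin{equation}\label{CONTR}
\Phi(\ell)>\coth\theta_n(\ell)\geq1,\qquad\Phi'(\ell)\leq0.
\end{equation}

Let $M=mB$. Because $1<\Phi(\ell)<\coth u$, we may write $\Phi(\ell)=\coth(u+\delta)$ with $0<\delta<\infty$. By \eqref{ADD}, $u\coth\delta+1+p=a+a/\alpha=a+nBq$, that is,
\[
\rho u\coth\delta=M-J.
\]
In particular, $M>J+\rho u\geq p+u$. So $n\geq2$, and the variables of Lemma \ref{L3} satisfy $\sup|W|<M$ and $\sup|Z|<M$. We can then expand
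\begin{equation}\label{DELTA}
\frac\delta u=\frac1u\operatorname{artanh}\frac{\rho u}{M-J}=\dE\Big[\frac\rho{M-Z}\Big]=\frac\rho M+\sum_{k\geq1}\frac{\rho\,\dE[Z^k]}{M^{k+1}}.
\end{equation}

By \eqref{BETA}, the derivative of $u+\beta/n$ is $u^2(1-\Gamma\alpha)/B$. The condition $\Phi'(\ell)\leq0$ thus reads $1-\Gamma\alpha\geq B(1+\alpha)^2$. It implies
\begin{equation}\label{GAMMA}
0<\Gamma\leq\frac a\alpha-2B=nBq-2B\leq M.
\end{equation}

The variable $X$ of \eqref{KEY2} satisfies $X-\ell=BW/(uM)$. The tangent lines at $\ell$ of the convex functions $1/u$ and $1/\beta$ take at $X$ the values
\[
\frac1u\Big(1-\frac WM\Big)\qquad\text{and}\qquad\frac1\beta\Big(1+\frac{\Gamma W}M\Big).
\]
Both are positive, because $-1<W<M$ and \eqref{GAMMA} holds. The first line is decreasing and is nonpositive at $1$, where $1/u$ vanishes. The second is increasing and is nonpositive at $0$, where $1/\beta$ vanishes. Hence $0<X<1$. Now \eqref{KEY2}, the minimality of $n$ and Lemma \ref{L2} yield
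\[
\theta_n(\ell)\leq\dE\Big[u(X)+\frac{\beta(X)}m\Big]\leq u\,\dE\Big[\frac M{M-W}\Big]+\frac{uG}M\,\dE\Big[\frac1{1+\Gamma W/M}\Big].
\]
The function $s\mapsto\dE[(1+sW)^{-1}]$ is convex on $[0,1]$ and equals $1$ at $s=0$. It also equals $1$ at $s=1$, since
\[
\dE\Big[\frac1{1+W}\Big]=\frac1u\operatorname{artanh}\frac u{1+p}=\frac1u\operatorname{artanh}(\tanh u)=1.
\]
By \eqref{GAMMA}, its value at $\Gamma/M$ is at most $1$. As $\dE[W]+G=\rho$, we obtain
\[
\frac{\theta_n(\ell)-u}u\leq\frac\rho M+\sum_{k\geq1}\frac{\dE[W^{k+1}]}{M^{k+1}}.
\]
Lemma \ref{L3} compares this series term by term with \eqref{DELTA} and gives $\theta_n(\ell)\leq u+\delta$. Thus $\coth\theta_n(\ell)\geq\Phi(\ell)$, which contradicts \eqref{CONTR}.

\subsection{The lower bounds}
We first claim that $h_n\leq\theta_n$. This is clear if $\theta_n=\infty$. Otherwise, with $r=n\ell$, the log-concavity of $Q_m$ and \eqref{REC1} give
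\[
Q_n(r)=\dE[Q_m(r+V)]\geq\frac{Q_m(r-1)}2\int_0^2e^{-\theta_nw}\,dw=\frac{f_n(r)}{\theta_n}.
\]
By \eqref{KEY1}, the claim implies $\ell\leq\Lambda(h_n)$, that is, $h_n\geq u$.

We now prove by induction on $n$ that $h_n\geq u+\veps$, where
\[
\nu=\frac4{n^2\ell^3},\qquad s=\frac4{n\ell^2\omega},\qquad\veps=\frac\beta n-\nu=\frac\beta n(1-s).
\]
If $s\geq1$, this follows from $h_n\geq u$. Since $\omega\leq1$, that case covers all $n\leq4$. Assume from now on that $s<1$. Then $n\ell^2>4$, so $n\geq5$ and $r^2>4n$. Define
\[
\delta_0=\frac\beta{an}=\frac{u\rho}{nB},\qquad\delta=\veps+\frac{u^2}B\Big(\frac\ell n-\frac4{3n^2}\Big)=\delta_0-\nu-\frac{4u^2}{3n^2B}.
\]
We have $0<\delta\leq\delta_0$. By \eqref{KEY1}, it is enough to establish that
\begin{equation}\label{TWO}
\theta_n(\ell)\geq u+\delta\qquad\text{and}\qquad\coth(u+\delta)\leq\ell+\frac1{u+\veps}.
\end{equation}

For the first inequality, we may assume that $\theta_n(\ell)<\infty$. Then $0<X<1$, and the induction hypothesis gives
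\[
\theta_n(\ell)\geq\dE\Big[u(X)+\frac{\beta(X)}m-\frac4{m^2X^3}\Big].
\]
Since $(1-r^{-2})^2\geq1-1/n$,
\[
\dE\Big[\frac4{m^2X^3}\Big]=\frac{4mr}{(r^2-1)^2}\leq\frac{4n}{r^3}=\nu.
\]
By \eqref{BETA} and \eqref{LIP}, $\beta(X)\geq\omega/X-K(u(X)-u)_+$. Jensen's inequality gives $\dE[\omega/(mX)]\geq\beta/n$. The map $w\mapsto w-Kw_+/m$ is increasing, and $u(X)-u\geq u^2(\ell+V)/(mB)$ by convexity. As $\dE[(\ell+V)_+]=(1+\ell)^2/4$, we arrive at
\begin{align*}
\theta_n(\ell)&\geq u+\veps+\frac{u^2}{mB}\Big(\ell-\frac{K(1+\ell)^2}{4m}\Big)\\
&=u+\veps+\frac{u^2}B\Big(\frac\ell n-\frac1{nm}\Big[\frac{Kn(1+\ell)^2}{4m}-\ell\Big]\Big).
\end{align*}
Here $n/m\leq5/4$. The square bracket is convex in $\ell\in[0,1]$, so it is at most $5K/4-1<16/15$. Its product with $1/(nm)$ is then at most $4/(3n^2)$, which proves the first inequality of \eqref{TWO}.

By \eqref{ADD}, the second inequality is equivalent to $\coth\delta+(p+B)/u\leq a/\veps$. Since $\coth\delta\leq1/\delta+\delta/3$, it suffices to show that
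\begin{equation}\label{LAST}
\frac a\veps-\frac1\delta\geq\frac{p+B}u+\frac{\delta_0}3.
\end{equation}
We have $a\delta-\veps=B\nu(1-\omega\ell/3)\geq2B\nu/3$ and $\veps\delta\leq a\delta_0^2(1-s)$. By \eqref{INEQ1},
\[
\frac a\veps-\frac1\delta\geq\frac{2B\nu}{3a\delta_0^2(1-s)}=\frac{8u}{3a\rho^5(1-s)}\geq\frac u\rho(1+s).
\]
Next, $\rho(p+B)=p(\rho+1)\leq p(p+2)\leq u^2$, so $(p+B)/u\leq u/\rho$. Finally, Lemma \ref{L1} gives
\[
\delta_0=\frac{us}\rho\cdot\frac{a\rho^4}4\cdot\frac{\ell^2}B\leq\frac{us}\rho.
\]
This proves \eqref{LAST}, and Proposition \ref{P-H} follows. \qed

\section{Proof of the non-asymptotic inequalities}\label{S-PM}

\begin{proof}[Proof of Theorem \ref{T-MON}]
We have $R_n=\sqrt{2\pi nB}\,e^{nI}Q_n(n\ell)$. By \eqref{DICT} and Proposition \ref{P-H},
\[
0\leq\frac{d\log R_n}{d\ell}=\beta+nu-nh_n\leq\frac4{n\ell^3}.
\]
For $\ell$ close to $1$, $Q_n(n\ell)=(n(1-\ell)/2)^n/n!$. As $\ell\to1$, we also have $B\to1$, $u(1-\ell)\to1$ and $e^{I}=ue^{u\ell}/\sinh u\sim2u/e$. Therefore $R_n\to\gamma_n$. Integration from $\ell$ to $1$ gives
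\[
0\leq\log\frac{\gamma_n}{R_n(x)}\leq\frac{2(1-\ell^2)}{n\ell^2}=\frac{8x(1-x)}{n(2x-1)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-MAIN}]
If $x>1-1/n$, the probability is zero. Assume that $x\leq1-1/n$ and put
\[
\ell_1=\ell+\frac{2\{nx\}}n,\qquad z=\frac{\ell_1-\ell}{1-\ell}=\frac{\{nx\}}{n(1-x)}.
\]
Since $n(1-x)\geq1+\{nx\}$, we have $z\leq1/2$. By \eqref{TANNY}, $\dP(D_n\geq nx)=Q_n(n\ell_1)$. Also $\{nx\}t_x=n(\ell_1-\ell)u$. Hence
\[
\frac{\dP(D_n\geq nx)}{A_n(x)}=R_n(x)\exp\Big(-n\int_\ell^{\ell_1}\big(h_n(v)-u(\ell)\big)\,dv\Big).
\]
Proposition \ref{P-H} and $\omega\leq1$ give $0\leq h_n(v)-u(v)\leq1/(n\ell)$ on $[\ell,\ell_1]$. Moreover,
\[
\int_\ell^{\ell_1}\big(u(v)-u(\ell)\big)\,dv=\int_\ell^{\ell_1}(\ell_1-v)u'(v)\,dv.
\]
By \eqref{INEQ2}, this integral lies between one and three times
\[
\int_\ell^{\ell_1}\frac{\ell_1-v}{(1-v)^2}\,dv=-\log(1-z)-z\in\Big[\frac{z^2}2,z^2\Big].
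\]
It follows that
\begin{equation}\label{ROUND}
R_n(x)\exp\Big(-\frac2{n\ell}-3nz^2\Big)\leq\frac{\dP(D_n\geq nx)}{A_n(x)}\leq R_n(x)e^{-nz^2/2}.
\end{equation}
Theorem \ref{T-MON} now gives \eqref{UP}. It also gives \eqref{LOW}, because $\Delta_n(x)=1/(n\ell^2)+nz^2$ and
\[
\frac1{12n}+\frac{2(1-\ell^2)}{n\ell^2}+\frac2{n\ell}\leq\frac3{n\ell^2}.\qedhere
\]
\end{proof}

\section{Proof of the uniform expansion and of the exact order}\label{S-EXP}

In this section $\mu=nB$, and $c,C$ are positive absolute constants that may change from line to line. All $O$-terms are uniform in $u$ and $n$.

\begin{proof}[Proof of Theorem \ref{T-EXP}]
We follow the classical saddlepoint method \cite{Daniels,Jensen}, in a scaling that makes each estimate independent of $u$. For $\Re z>0$, the integral of $e^{zr}Q_n(r)$ over $\dR$ is $z^{-1}(\sinh z/z)^n$. Inversion along $z=u(1+iy)$ gives the absolutely convergent representation
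\[
R_n(x)=\sqrt{\frac\mu{2\pi}}\int_\dR\frac{\varphi(y)^n}{1+iy}\,dy,\qquad\varphi(y)=\frac{\sinh(u+iuy)}{(1+iy)\sinh u}\,e^{-ipy}.
\]

On the complex disc $|y|\leq1/2$, we can write $\varphi=e^{-B\Psi}$, where
\[
\Psi(0)=\Psi'(0)=0,\qquad\Psi''(y)=\frac{\Lambda'(u+iuy)}{\Lambda'(u)}.
\]
In the sector $|\arg z|\leq\pi/6$, $|\Lambda'(z)|=|z^{-2}-\sinh^{-2}z|\leq C/(1+|z|^2)$. Since $\Lambda'(u)\geq c/(1+u^2)$, we get $|\Psi''|\leq C$ on the disc. Hence $2\Psi(y)/y^2=1+O(|y|)$.

Consequently, there is an absolute $s_0>0$ such that the map $y\mapsto y\sqrt{2\Psi(y)/y^2}$ has a holomorphic inverse $Y(s)=s+O(|s|^2)$ on a neighbourhood of $|s|\leq2s_0$. After decreasing $s_0$, we may assume that $g=Y'/(1+iY)$ satisfies $|g|\leq2$ there, and that $\Re\Psi\geq s_0^2/4$ on the segments joining $\pm s_0$ to $Y(\pm s_0)$. By Cauchy's theorem,
\begin{equation}\label{LOCAL}
\int_{-s_0}^{s_0}\frac{\varphi(y)^n}{1+iy}\,dy=\int_{-s_0}^{s_0}e^{-\mu s^2/2}g(s)\,ds+O(e^{-c\mu}).
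\end{equation}
The Taylor coefficients of $g$ satisfy $g_0=1$ and $|g_k|\leq2(2s_0)^{-k}$. So, for every real $s$,
\begin{equation}\label{TAYLOR}
\Big|g(s)\mathbf 1_{\{|s|\leq s_0\}}-\sum_{k<2N}g_ks^k\Big|\leq4\Big(\frac s{s_0}\Big)^{2N}.
\end{equation}
Set $c_j(x)=(2j-1)!!\,\Re g_{2j}$, so that $|c_j|\leq C^jj!$. For $\mu<1$, the theorem already follows from $0<R_n<1$. We thus assume that $\mu\geq1$.

For real $y$,
\[
|\varphi(y)|^2=\frac{1+\sin^2(uy)/\sinh^2u}{1+y^2}=1-\frac{y^2}{1+y^2}\Big(1-a\,\frac{\sin^2(uy)}{u^2y^2}\Big).
\]
The last bracket is at least $B$ and at least $c\min(1,u^2y^2)$. For $|y|\geq s_0$, we deduce that
\[
|\varphi(y)|\leq\exp\big(-cB-c\min(1,u^2y^2)\big),\qquad|\varphi(y)|\leq\frac{\coth u}{|y|}.
\]
If $s_0\leq|y|\leq1/u$, then $|\varphi|^n\leq e^{-c\mu-cy^2}$, because $nu^2\geq\mu\geq1$. If $|y|\geq\max(s_0,1/u)$, we apply the first bound to $n-1$ factors and the second to the remaining one. This yields
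\[
\int_{|y|\geq s_0}\frac{|\varphi(y)|^n}{|1+iy|}\,dy\leq Ce^{-c\mu}\big(1+\min(u,1/s_0)\coth u\big)\leq Ce^{-c\mu}.
\]
We combine this with \eqref{LOCAL}, integrate \eqref{TAYLOR} against the Gaussian weight, and take real parts:
\[
\Big|R_n(x)-\sum_{j<N}\frac{c_j(x)}{\mu^j}\Big|\leq\frac{4(2N-1)!!}{(s_0^2\mu)^N}+Ce^{-c\mu}.
\]
The theorem follows from $(2N-1)!!\leq2^NN!$ and $e^{-c\mu}\leq N!/(c\mu)^N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-ORD}]
If $x>1-1/n$, the probability vanishes and $\Delta_n(x)\geq n$, so the claim holds. Let $x\leq1-1/n$. The upper bound is a consequence of \eqref{LOW}. For the lower bound, \eqref{ROUND} and $\mu\leq3n\ell^2$ reduce the problem to showing that, on all of $]1/2,1[$,
\begin{equation}\label{GAP}
1-R_n(x)\geq c\min(1,1/\mu).
\end{equation}

Theorems \ref{T-MON} and \ref{T-EXP} give $-c_1(x)=\lim_n nB(1-R_n(x))\geq B/12$. As $x\to1/2$, $\Psi(y)\to y^2/2$ uniformly on $|y|\leq1/2$. The Taylor coefficients of $g$ then converge to those of $1/(1+is)$, and so $c_1(x)\to-1$. Since $B$ is increasing, these two facts show that $c_1\leq-c$ on $]1/2,1[$. Theorem \ref{T-EXP} with $N=2$ now proves \eqref{GAP} whenever $\mu\geq\mu_0$, for some absolute $\mu_0$.

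Suppose finally that $\mu<\mu_0$. If $n\leq\mu_0$, then $R_n(x)\leq\gamma_n\leq1-c$. If $n>\mu_0$, there is a point $x_1>x$ at which $nB=\mu_0$, because $B$ increases to $1$. By Theorem \ref{T-MON}, $R_n(x)\leq R_n(x_1)\leq1-c$. This establishes \eqref{GAP}.
\end{proof}

\end{document}
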